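\documentclass[10pt,twoside,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bDe}{\boldsymbol{\Delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{A sharp discount threshold in the maximum principle for linearly stable forward-backward mean-field delayed systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider unconstrained infinite horizon control of scalar forward-backward mean-field equations with delay, jumps and partial information. The coefficients have bounded Lipschitz derivatives. The driver has discount rate $\rho>0$ and bounded oscillation in the forward state and its mean. Suppose that two particles in the same mean field separate at exponential rate at most $\Lambda$, and that the linearization along an optimal control is, after discounting, stable in $L^\ell$ for some $\ell\geq2$, with jumps integrable to that order. We prove the necessary maximum principle when $\rho\geq\Lambda/\ell$. For every smaller $\rho$ we construct problems whose unique optimal control violates it. In one of them all admissible states decay exponentially, and the derivative and adjoint processes vanish after a finite time. Without dependence on the mean of the forward state, no relation between $\rho$ and $\Lambda$ is needed.
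\end{abstract}

\bigskip\noindent\textsf{Keywords: Stochastic maximum principle; Mean-field; Infinite horizon; Stochastic delay equation; Recursive utility; Moment stability; Counterexample.\newline\newline
2020 Mathematics Subject Classification:\newline Primary 93E20; 49K45\newline Secondary 60H10; 34K50; 93E15}

\section{Introduction}

A mean-field equation describes one particle in an infinite population. A small change of the control may move almost every particle very little, and yet push a few of them into a region where they run away exponentially fast. On a bounded time interval these few are negligible. On an infinite horizon they can come to dominate the mean, and through it the reward of everybody else. We determine how much discounting is needed to keep this effect out of the first order optimality condition.

Agram and R{\o}se \cite{AR}, following \cite{AHOP,AO}, state a necessary maximum principle for infinite horizon forward-backward mean-field systems with delay and jumps. They impose decay and transversality conditions on the derivative and adjoint processes, and they assume that the adjoint processes exist and that the backward state is differentiable. They also make a point of working with second moments only, rather than fourth. Other results for stochastic systems take the discount larger than a constant given by global bounds on the coefficients: see \cite{OV} for diffusions, \cite{Ham} for equations with delay, and \cite{BHYZ} for gradients in mean-field control. Those results allow unbounded rewards, which ours do not in the state variable. For deterministic systems see \cite{AV}, and the counterexamples to transversality conditions in \cite{Hal,Khl}.

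Our setting has three parameters, defined in Assumptions (I)--(III) below. They are the discount rate $\rho$, the mean square rate $\Lambda$ at which particles in the same mean field can separate, and the order $\ell\ge2$ to which the jumps are integrable and the discounted linearization along the given control is stable. For smooth Lipschitz coefficients, and drivers of bounded oscillation in the forward state and its mean, we show that the necessary maximum principle is guaranteed exactly when
\[
\rho\geq\Lambda/\ell .
\]
Thus second moments allow the discount to be lowered to $\Lambda/2$ and no further, and fourth moments allow $\Lambda/4$. The strength of the interaction does not enter this inequality, but the restriction disappears when there is no interaction. Informally, a perturbation of size $\ve$ lets a fraction $o(\ve^\ell)$ of the particles escape, and they contribute $o(\ve^\ell)e^{\Lambda t}$ to the mean. The results are as follows.

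\begin{itemize}
\item Theorem \ref{thm:main} expands the performance functional with error $o(|\ve|^{\min(1,\ell\rho/\Lambda)})$, and gives the maximum principle when $\rho\ge\Lambda/\ell$. In this range the existence of the adjoint processes and the differentiability of the backward state are proved rather than assumed.
\item Theorem \ref{thm:diff} finds the exact critical discount at the equilibrium of a family of diffusions with deterministic controls. It shows that neither the threshold nor the exponent can be improved, even without jumps or delay.
\item Theorem \ref{thm:jump} gives a counterexample for every $\rho<\Lambda/\ell$ and every information flow, in which all perturbed states return to equilibrium. It shows that the necessary maximum principle of \cite{AR} needs an additional hypothesis (Corollary \ref{cor:AR}).
\end{itemize}

We borrow several ideas. Stopping a perturbation when it leaves a small ball comes from the theory of stability in the first approximation \cite{Kha}. The relation between escape probabilities and moment Lyapunov exponents is in \cite{BS}. The exponent $\rho/\Lambda$ is the classical H\"older exponent of discounted value functions \cite{BCD}. The Hamiltonian and the duality computation are those of \cite{AR}. The main new estimate is Lemma \ref{lem:key}, which controls the feedback of the escaped particles on the others.

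\section{The infinite horizon control problem}

Let $B$ be a Brownian motion and $\tilde N$ an independent compensated Poisson random measure with L\'evy measure $\nu$ on $\R_0=\R\setminus\{0\}$. We allow $\nu=0$. Let $\{\mathfrak F_t\}$ be their augmented filtration and $\mathbb G=\{\mathfrak G_t\}$ a sub-filtration. The norm of $L^\ell(\Pb)$ is written $\|\cdot\|_\ell$.

Fix $\ell\geq2$. Let $E_\ell=\R\times\R\times(L^2(\nu)\cap L^\ell(\nu))$, with norm $|\cdot|_\ell$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $E_2$. For a predictable $E_\ell$-valued process $\phi$ we write
\[
\phi\cdot dM:=\phi_1\,dt+\phi_2\,dB(t)+\int_{\R_0}\phi_3(\zeta)\tilde N(dt,d\zeta).
\]
Kunita's inequality \cite[Corollary 2.12]{Kun} says that
\begin{equation}\label{kunita}
\E\sup_{s\le t\le T}\Big|\int_s^t\phi\cdot dM\Big|^\ell\le C\,\E\int_s^T|\phi|_\ell^\ell\,dt,
\end{equation}
where $C$ depends only on $\ell$ and on an upper bound for $T-s$. Integrands are always taken in their predictable versions.

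Let $\mu_0,\dots,\mu_N$ be probability measures on $[-\delta,0]$, with $\mu_0$ the Dirac measure at $0$. For any process, the corresponding bold letter denotes its vector of delayed values:
\[
\bX(t)=(X_0(t),\dots,X_N(t)),\qquad X_i(t)=\int_{-\delta}^0X(t+s)\mu_i(ds).
\]
The state equations on $[0,\infty)$ are
\begin{align}
dX(t)&=F(t,\bX(t),\E\bX(t),\pi(t))\cdot dM,\qquad F=(b,\sigma,\gamma),\label{X}\\
dY(t)&=-g(t,\bX(t),\E\bX(t),\Theta(t),\pi(t))dt+Z(t)dB(t)+\int_{\R_0}K(t,\zeta)\tilde N(dt,d\zeta),\label{Y}
\end{align}
where $\Theta=(Y,\E Y,Z,K)$ and $X$ is a given deterministic c\`adl\`ag function on $[-\delta,0]$. Solutions are square integrable on bounded intervals, and we require $\sup_t\|Y(t)\|_2<\infty$.

A \emph{control} is a real c\`adl\`ag $\mathbb G$-adapted process with $\sup_t\|\pi(t)\|_2<\infty$. A \emph{direction} is a bounded control that vanishes after a deterministic time. The admissible set $\mathcal A_{\mathbb G}$ is any set of controls that is stable under the addition of directions. We maximize over $\mathcal A_{\mathbb G}$ the recursive utility
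\[
J(\pi)=Y^\pi(0).
\]

\noindent\textbf{Assumption (I)} The functions $F(t,\bx,\bmm,u)$ and $g(t,\bx,\bmm,y,n,z,k,u)$ are predictable, and the following hold uniformly in $(t,\omega)$.
\begin{description}
\item[i)] \textit{Regularity.} As maps into $E_\ell$ and $\R$ respectively, $F$ and $g$ are bounded at the origin and have bounded Lipschitz Fr\'echet derivatives. Here $k\in L^2(\nu)$.
\item[ii)] \textit{Bounded oscillation.} Changing $(\bx,\bmm)$ alone changes $g$ by at most a constant.
\item[iii)] \textit{Discount.} There are $\alpha>\beta\geq0$ such that
\begin{equation}\label{disc}
\partial_yg+\tfrac12\big(|\partial_zg|^2+\|\nabla_kg\|_{L^2(\nu)}^2\big)\le-\alpha,\qquad|\partial_ng|\le\beta .
\end{equation}
\end{description}
We put $\rho=\alpha-\beta$. The model case is $g=-\alpha y+\beta n+G(t,\bx,\bmm,u)$, for which $J=\E\int_0^\infty e^{-\rho t}G\,dt$.

Equation \eqref{X} is well posed by Picard iteration. So is a Lipschitz mean-field backward equation on a bounded interval $[s,T]$; see e.g.\ \cite{Li}. If a process $\Gamma$ is added to its driver, the differences $\bar Y,\bar Z,\bar K$ of the solutions satisfy the standard estimate
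\begin{equation}\label{apriori}
\E\Big[\sup_{[s,T]}\bar Y^2+\int_s^T(\bar Z^2+\|\bar K\|^2_{L^2(\nu)})dt\Big]\le C_{T-s}\,\E\Big[\bar Y(T)^2+\int_s^T\Gamma^2dt\Big].
\end{equation}
The next lemma, with $\kappa=0$, shows that $J$ is well defined.

\begin{lemma}\label{lem:bsde}
Let $0\le\kappa<\rho$. Let $\hat g(t,y,n,z,k)$ be a predictable $C^1$ driver with bounded gradient, satisfying \eqref{disc} and $\|\hat g(t,0)\|_2=O(e^{\kappa t})$. Then the backward equation with driver $\hat g$ has a unique solution with $\|Y(t)\|_2=O(e^{\kappa t})$. If $Y'$ has the same growth and solves the equation with driver $\hat g+\Gamma$, where $\Gamma$ is locally square integrable, then
\begin{equation}\label{compare}
\|Y(s)-Y'(s)\|_2\le\int_s^\infty e^{-\rho(t-s)}\|\Gamma(t)\|_2\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Consider two such solutions on $[s,T]$ and put $\bar Y=Y-Y'$. Let $(A_y,A_n,A_z,A_k)$ be the average of $\nabla\hat g$ over the segment from $\Theta'$ to $\Theta$. By convexity it satisfies \eqref{disc}. Solve
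\[
d\lambda=\big(A_y\lambda+\E[A_n\lambda],\,A_z\lambda,\,A_k\lambda\big)\cdot dM,\qquad\lambda(s)=\bar Y(s).
\]
It\^o's formula gives $\frac d{dt}\E\lambda^2\le-2\rho\,\E\lambda^2$ and $\frac d{dt}\E[\lambda\bar Y]=\E[\lambda\Gamma]$. Hence
\[
\|\bar Y(s)\|_2\le e^{-\rho(T-s)}\|\bar Y(T)\|_2+\int_s^Te^{-\rho(t-s)}\|\Gamma(t)\|_2\,dt .
\]
Letting $T\to\infty$ proves \eqref{compare} and uniqueness. For existence, let $Y^T$ solve the equation on $[0,T]$ with $Y^T(T)=0$. Comparison with the zero process gives $\|Y^T(s)\|_2\le Ce^{\kappa s}$. Then $\|Y^{T'}(s)-Y^T(s)\|_2\le Ce^{\kappa T-\rho(T-s)}$ for $T'>T$. By \eqref{apriori} the solutions converge on every bounded interval.
\end{proof}

\subsection{The Hamiltonian and the adjoint equations}

For $P=(p,q,r)\in E_2$ and $\lambda\in\R$, let $H=\langle F,P\rangle+g\lambda$. Once a control $\pi$ is fixed, $\nabla F(t)$, $\nabla g(t)$ and $\nabla H(t)$ denote derivatives evaluated along the corresponding processes. As in \cite{AR}, the adjoint equations are
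\begin{align}
d\lambda(t)&=\big(\partial_yH(t)+\E[\partial_nH(t)],\,\partial_zH(t),\,\nabla_kH(t)\big)\cdot dM,\qquad\lambda(0)=1,\label{lambda}\\
dp(t)&=-\E[\Upsilon(t)|\mathfrak F_t]dt+q(t)dB(t)+\int_{\R_0}r(t,\zeta)\tilde N(dt,d\zeta),\label{p}\\
\Upsilon(t)&=\sum_{i=0}^N\int_{-\delta}^0\Big(\partial_{x_i}H(t-s)+\E[\partial_{m_i}H(t-s)]\Big)\mu_i(ds).\nonumber
\end{align}
The computation in Lemma \ref{lem:bsde} shows that $\|\lambda(t)\|_2\le e^{-\rho t}$. By the \emph{maximum principle} we mean the condition
\begin{equation}\label{MP}
\E[\partial_uH(t)\,|\,\mathfrak G_t]=0\quad\text{a.s., for a.e. }t\geq0 .
\end{equation}

\subsection{Growth and stability}

The next assumption is global. It compares two particles that see the same mean and the same control.

\medskip\noindent\textbf{Assumption (II)} There are $\Lambda>0$, $t_0\geq0$, $a_0\in\R$ and $a_1,\dots,a_N\geq0$ such that
\begin{equation}\label{char}
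\sum_{i=0}^Na_i\int_{-\delta}^0e^{2\Lambda s}\mu_i(ds)\le2\Lambda
\end{equation}
and, for $t\geq t_0$, every difference $(\bar b,\bar\sigma,\bar\gamma)=F(t,\bx,\bmm,u)-F(t,\bx',\bmm,u)$ satisfies
\[
2(x_0-x_0')\bar b+\bar\sigma^2+\|\bar\gamma\|^2_{L^2(\nu)}\le\sum_{i=0}^Na_i(x_i-x_i')^2 .
\]

Since $F$ is Lipschitz, this holds for some $\Lambda$. It remains true when $\Lambda$ is increased.

The last assumption involves only the linearization along one control $\pi$. For a predictable forcing $\phi$, let $\xi$ solve
\begin{equation}\label{lin}
d\xi(t)=\big(\nabla_{\bx}F(t)\bxi(t)+\nabla_{\bmm}F(t)\E\bxi(t)+\phi(t)\big)\cdot dM,\qquad\xi(t)=0\text{ for }t\le0 .
\end{equation}

\noindent\textbf{Assumption (III)} There are $\kappa\in[0,\rho)$ and $C$ such that, for $\ell'\in\{2,\ell\}$, all $T$, and all $\phi$ for which the right side is finite,
\begin{equation}\label{stab}
\E\int_0^Te^{-\ell'\kappa t}|\xi(t)|^{\ell'}dt\le C\,\E\int_0^Te^{-\ell'\kappa t}|\phi(t)|_{\ell'}^{\ell'}\,dt .
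\end{equation}

\section{A necessary maximum principle}

In this section Assumptions (I) and (II) hold, $\pi$ is a control satisfying (III), and $\eta$ is a direction. Put
\[
\theta=\min(1,\ell\rho/\Lambda).
\]
We compare $\pi+\ve\eta$ with $\pi$, first in the forward equation and then in the backward one. Afterwards we express the first order term through the Hamiltonian. Replacing $\Lambda$ by $\max(\Lambda,\ell\rho)$ does not change $\theta$, so in the lemmas we assume
\begin{equation}\label{wlog}
\Lambda=\ell\rho/\theta>\max(\rho,\ell\kappa).
\end{equation}
We take $\ve>0$, since $\eta$ may be replaced by $-\eta$. Constants $C$ may depend on $\pi$ and $\eta$, but not on $\ve$ or on time.

\subsection{The derivative processes}

\begin{lemma}\label{lem:sup}
The left side of \eqref{stab} may be replaced by $\E\sup_{t\le T}e^{-\ell'\kappa t}|\xi(t)|^{\ell'}$.
\end{lemma}

\begin{proof}
Since $\kappa\ge0$, Jensen's inequality and Fubini's theorem give
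\begin{equation}\label{fubini}
\E\int_0^Te^{-\ell'\kappa t}\big(|\bxi|^{\ell'}+|\E\bxi|^{\ell'}\big)dt\le C\,\E\int_0^Te^{-\ell'\kappa t}|\xi|^{\ell'}dt .
\end{equation}
Let $\Phi$ be the whole integrand in \eqref{lin}, extended by $0$ to negative times. For an integer $0\le j\le T$, write $\xi(t)=\xi(s)+\int_s^t\Phi\cdot dM$ and average over $s\in[j-1,j]$. By \eqref{kunita},
\[
\E\sup_{j\le t\le(j+1)\wedge T}|\xi(t)|^{\ell'}\le C\,\E\int_{j-1}^{(j+1)\wedge T}\big(|\xi|^{\ell'}+|\Phi|_{\ell'}^{\ell'}\big)dt .
\]
Multiply by $e^{-\ell'\kappa j}$, sum over $j$, and use \eqref{fubini} and \eqref{stab}.
\end{proof}

Let $\mathcal X$ solve \eqref{lin} with $\phi=\partial_uF\,\eta$, and put $V=(\boldsymbol{\mathcal X},\E\boldsymbol{\mathcal X},\eta)$. Lemma \ref{lem:sup} gives $\|V(t)\|_\ell\le Ce^{\kappa t}$. From now on we group the arguments of $g$ as $(\Xi,\Theta)$, where $\Xi=(\bX,\E\bX,\pi)$. By Lemma \ref{lem:bsde}, the equation
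\[
d\mathcal Y=-\nabla g(t)(V,W)dt+\mathcal Z\,dB+\int_{\R_0}\mathcal K\,\tilde N(dt,d\zeta),\qquad W=(\mathcal Y,\E\mathcal Y,\mathcal Z,\mathcal K),
\]
has a unique solution with $\|\mathcal Y(t)\|_2\le Ce^{\kappa t}$. Applying \eqref{apriori} on unit intervals, we get
\begin{equation}\label{tail}
\int_S^\infty e^{-\rho t}\big(\|V(t)\|_2+\|W(t)\|_2\big)dt\le Ce^{-(\rho-\kappa)S}.
\end{equation}

\subsubsection{Perturbation of the forward state process}

Put $\Delta=X^{\pi+\ve\eta}-X^\pi$ and $v=(\bDe,\E\bDe,\ve\eta)$. The Taylor remainder
\[
R(t)=F(t,\Xi+v)-F(t,\Xi)-\nabla F(t)v
\]
satisfies $|R|_\ell\le C\min(|v|,|v|^2)$. We begin with the $L^\ell$ form of \cite[Lemma 4.3]{AR}.

\begin{lemma}\label{lem:finite}
For each fixed $S$, both $\E\sup_{t\le S}|\Delta-\ve\mathcal X|^\ell$ and $\E\int_0^S|R|_\ell^\ell\,dt$ are $o(\ve^\ell)$.
\end{lemma}

\begin{proof}
The integrand of $\Delta$ is bounded in $E_\ell$ by $C|v|$. Localization, \eqref{kunita} and Gronwall's inequality therefore give $\sup_{t\le S}|\Delta|\in L^\ell$. The process $\Delta-\ve\mathcal X$ solves \eqref{lin} with forcing $R$. As the remainder is a Lipschitz function of $v$,
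\[
|R|_\ell\le C|v-\ve V|+C\ve\min(|V|,\ve|V|^2).
\]
The last term is $o(\ve)$ in $L^\ell(\Omega\times[0,S])$ by dominated convergence. Now \eqref{kunita} and Gronwall's inequality give the first assertion, and the display gives the second.
\end{proof}

The following estimate holds for all times at once.

\begin{lemma}\label{lem:key}
There is $\varpi=\varpi(\ve)\to0$ such that, for all small $\ve$ and all $t\geq0$,
\begin{equation}\label{key}
\big\||\bDe(t)|\wedge1\big\|_2+|\E\bDe(t)|\wedge1\le C\min\big(1,\ \ve e^{\kappa t}+\varpi\ve^\ell e^{\Lambda t}\big).
\end{equation}
If $F$ does not depend on $\bmm$, the first term is at most $C\ve e^{\kappa t}$.
\end{lemma}

\begin{proof}
Let $r_0\in(0,1]$ be a radius, to be fixed in Step 1, and take $\ve$ so small that $\ve|\eta|\le r_0$. Define a stopping time and a deterministic time by
\[
\tau=\inf\{t:|\Delta(t)|\geq r_0\},\qquad T_\ve=\inf\{t:|\E\Delta(t)|\geq r_0\}.
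\]
Both are positive. Let $\xi$ vanish for $t\le0$ and solve
\[
d\xi=\big(\nabla_{\bx}F\,\bxi+\nabla_{\bmm}F\,\E\bDe+\ve\,\partial_uF\,\eta+1_{t\le\tau}R\big)\cdot dM .
\]
Up to and including time $\tau$, the difference $\Delta-\xi$ solves a homogeneous linear delay equation with no mean-field term. Hence $\xi=\Delta$ on $[0,\tau]$. Define
\begin{align*}
D(t)&=\E\Delta(t)-\E\xi(t)=\E[(\Delta(t)-\xi(t))1_{\tau\le t}],&Q(t)&=\sup_{s\le t}e^{-\Lambda s}|D(s)|,\\
\xi^*(t)&=\sup_{s\le t}|\xi(s)|,&w(t)&=\E[\xi^*(t)^\ell1_{\tau\le t}].
\end{align*}
The functions $\E\Delta$, $D$ and $Q$ are continuous, and $Q$ and $w$ are nondecreasing. Moreover
\begin{equation}\label{exit}
r_0\le|\Delta(\tau)|\le\xi^*(t)\quad\text{on }\{\tau\le t\}.
\end{equation}

\textit{Step 1: the particles that stay.} The process $\xi$ solves \eqref{lin} with
\[
\phi=\nabla_{\bmm}F\,\mathbf D+\ve\,\partial_uF\,\eta+1_{t\le\tau}R .
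\]
For $t<\tau\wedge T_\ve$ we have $|v|\le Cr_0$, and so
\[
|R|_\ell\le Cr_0\big(|\bxi|+|\E\bxi|+|\mathbf D|+\ve|\eta|\big),
\]
with $C$ independent of $r_0$. Let $T\le T_\ve$ be finite and put $I=\E\int_0^Te^{-\ell\kappa t}|\phi|_\ell^\ell dt<\infty$. By \eqref{stab} and \eqref{fubini}, the latter applied also to $D$,
\[
I\le C\ve^\ell+CQ(T)^\ell e^{\ell(\Lambda-\kappa)T}+Cr_0^\ell I .
\]
Fix $r_0$ so that the last term is at most $I/2$. Lemma \ref{lem:sup} then gives
\begin{equation}\label{step1}
\|\xi^*(T)\|_\ell\le C\big(\ve e^{\kappa T}+Q(T)e^{\Lambda T}\big),\qquad T\le T_\ve .
\end{equation}
By \eqref{exit} we also have
\begin{equation}\label{trunc}
r_0\wedge\sup_{s\le t}|\Delta(s)|\le\xi^*(t).
\end{equation}
If $F$ does not depend on $\bmm$, then neither $\phi$ nor $R$ involves the mean. In that case \eqref{step1} holds for all $T$ without the term in $Q$, and \eqref{trunc} proves the last assertion of the lemma.

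\textit{Step 2: the particles that escape.} We claim that for finite $T\le T_\ve$,
\begin{equation}\label{step2}
|D(T)|\le C\sum_{j=1}^{\lceil T\rceil}e^{\Lambda(T-j)}w(j\wedge T).
\end{equation}
Fix $1\le j\le\lceil T\rceil$ and let $A=\{j-1<\tau\le j\wedge T\}\in\mathfrak F_\tau$. By \eqref{exit} and $\ell\ge2$,
\begin{equation}\label{PA}
\Pb(A)+\E[1_A\Delta(\tau)^2]\le Cw(j\wedge T).
\end{equation}
For $t\le T$, the changes $\E\bDe$ and $\ve\eta$ in the arguments of $F$ are bounded. By Assumption (II), the drift of $\Delta^2$, including the compensator of its jumps, is therefore at most
\[
\sum_ia_i\Delta_i^2+C1_{t<t_0}|\bDe|^2+C|\bDe|+C .
\]
For $t\geq j-1$, Young's inequality bounds this by
\begin{equation}\label{drift}
\sum_ia_i\Delta_i^2+c_j(t)|\bDe|^2+Ce^{\Lambda(t-j)},\qquad c_j(t)=C1_{t<t_0}+e^{-\Lambda(t-j)}.
\end{equation}
The functions $c_j$ are bounded and integrable on $[j-1,\infty)$, uniformly in $j$.

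Put $U(t)=e^{-2\Lambda(t-j)}\E[1_A1_{\tau\le t}\Delta(t)^2]$, which vanishes for $t\le j-1$. Since $|\Delta|\le1$ before $\tau$, Jensen's inequality gives
\[
e^{-2\Lambda(t-j)}\E[1_A1_{\tau\le t}\Delta_i(t)^2]\le e^{-2\Lambda(t-j)}\Pb(A)+\int_{-\delta}^0e^{2\Lambda s}U(t+s)\mu_i(ds).
\]
For $i=0$ the left side equals $U(t)$. Apply It\^o's formula to $e^{-2\Lambda(t-j)}\Delta(t)^2$ between $\tau$ and $t$, on the event $A\cap\{\tau\le t\}$. The process $1_A1_{\tau<t}$ is predictable and $\sup_{t\le T}|\Delta|\in L^2$, so the stochastic integrals have mean zero. With \eqref{PA} and \eqref{drift} we obtain, for $j-1\le t\le T$,
\begin{align*}
U(t)\le{}&Cw(j\wedge T)+C\int_{j-1}^tc_j(t')\sup_{s\le t'}U(s)\,dt'\\
&+\int_{j-1}^t\Big((a_0-2\Lambda)U(t')+\sum_{i\geq1}a_i\int_{-\delta}^0e^{2\Lambda s}U(t'+s)\mu_i(ds)\Big)dt'.
\end{align*}
For $s\le0$ we have $\int_{j-1}^tU(t'+s)dt'\le\int_{j-1}^tU(t')dt'$. So the second line is nonpositive by \eqref{char}. Gronwall's inequality gives $U(T)\le Cw(j\wedge T)$, and by the Cauchy--Schwarz inequality,
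\[
\E[1_A|\Delta(T)|]\le\Pb(A)^{1/2}e^{\Lambda(T-j)}U(T)^{1/2}\le Ce^{\Lambda(T-j)}w(j\wedge T).
\]
Sum over $j$. The remaining part of $D(T)$ satisfies $\E[|\xi(T)|1_{\tau\le T}]\le Cw(T)$ by \eqref{exit}, and is covered by the term $j=\lceil T\rceil$. This proves \eqref{step2}.

\textit{Step 3: early escapes.} Fix an integer $S$. The process $\Delta-\xi$ solves a linear delay equation with forcing $1_{t>\tau}R$. By Lemma \ref{lem:finite}, \eqref{kunita} and Gronwall's inequality, $\E\sup_{t\le S}|\Delta-\xi|^\ell=o(\ve^\ell)$. Hence $\xi^*(S)/\ve$ converges in $L^\ell$ to $\sup_{t\le S}|\mathcal X|$, and
\[
w(S)\le\E[\xi^*(S)^\ell1_{\xi^*(S)\geq r_0}]=o(\ve^\ell).
\]

\textit{Step 4: closing the estimate.} Since $w$ is nondecreasing, \eqref{step2} implies $Q(T)\le C\sum_{j\le\lceil T\rceil}e^{-\Lambda j}w(j\wedge T)$. Bound $w(j\wedge T)$ by $w(S)$ for $j\le S$, and by means of \eqref{step1} for $j>S$. For finite $T\le T_\ve$ this gives
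\[
Q(T)\le Cw(S)+C\ve^\ell e^{-(\Lambda-\ell\kappa)S}+C_1\big(Q(T)e^{\Lambda T}\big)^{\ell-1}Q(T),
\]
with constants independent of $S$. Define
\[
\varpi=\ve+C\inf_S\big(\ve^{-\ell}w(S)+e^{-(\Lambda-\ell\kappa)S}\big).
\]
Then $\varpi\to0$ by Step 3 and \eqref{wlog}, and
\begin{equation}\label{boot}
Q(T)\le\varpi\ve^\ell+C_1\big(Q(T)e^{\Lambda T}\big)^{\ell-1}Q(T).
\end{equation}
Let $\Psi(t)=\ve e^{\kappa t}+\varpi\ve^\ell e^{\Lambda t}$ and $T^*=T_\ve\wedge\inf\{t:Q(t)\geq3\varpi\ve^\ell\}$. By \eqref{step1} and $\E\Delta=\E\xi+D$,
\begin{equation}\label{good}
\|\xi^*(t)\|_\ell+\sup_{s\le t}|\E\Delta(s)|\le C_2\Psi(t),\qquad t\le T^*.
\end{equation}
Choose $c>0$ with $C_2c<r_0$ and $C_1(3c)^{\ell-1}\le1/2$. Suppose that $T^*<\infty$ and $\Psi(T^*)\le c$. Then \eqref{good} gives $|\E\Delta(T^*)|<r_0$, and \eqref{boot} gives $Q(T^*)\le2\varpi\ve^\ell$. This contradicts the definition of $T^*$.

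Since $\Psi$ increases, $\Psi(t)\le c$ therefore implies $t<T^*$, and then \eqref{key} follows from \eqref{good} and \eqref{trunc}. When $\Psi(t)>c$, \eqref{key} holds because its left side is at most $2$.
\end{proof}

\subsubsection{Perturbation of the backward state process}

\begin{lemma}\label{lem:back}
Let $\bar Y=Y^{\pi+\ve\eta}-Y^\pi-\ve\mathcal Y$, and define $\bar Z$ and $\bar K$ in the same way. For each $T$,
\[
\E\Big[\sup_{t\le T}\bar Y^2+\int_0^T(\bar Z^2+\|\bar K\|^2_{L^2(\nu)})dt\Big]=o(\ve^{2\theta}).
\]
If $F$ and $g$ do not depend on $\bmm$, the left side is $o(\ve^2)$.
\end{lemma}

\begin{proof}
The process $\Theta+\ve W$ solves the backward equation with driver $g(t,\Xi+v,\cdot)+\Gamma$, where
\[
\Gamma=g(t,\Xi,\Theta)+\ve\nabla g(t)(V,W)-g(t,\Xi+v,\Theta+\ve W).
\]
Assumption (I) provides two bounds:
\begin{align}
|\Gamma|&\le C|v-\ve V|+C\ve\min\big(|(V,W)|,\ve|(V,W)|^2\big),\label{G1}\\
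|\Gamma|&\le C\big(|\bDe|\wedge1+|\E\bDe|\wedge1+\ve|V|+\ve|W|\big).\label{G2}
\end{align}
By \eqref{G1} and Lemma \ref{lem:finite}, $\Gamma=o(\ve)$ in $L^2(\Omega\times[0,S])$ for each $S$. Since $0<\rho<\Lambda$, we have for every $a>0$
\[
\int_0^\infty e^{-\rho t}\min(1,ae^{\Lambda t})dt\le\Big(\frac1\rho+\frac1{\Lambda-\rho}\Big)a^{\rho/\Lambda}.
\]
Together with \eqref{G2}, \eqref{key} and \eqref{tail}, this gives
\[
\int_S^\infty e^{-\rho t}\|\Gamma\|_2\,dt\le C\ve e^{-(\rho-\kappa)S}+C\varpi^{\rho/\Lambda}\ve^\theta .
\]
Letting first $\ve\to0$ and then $S\to\infty$, we find $\int_0^\infty e^{-\rho t}\|\Gamma\|_2dt=o(\ve^\theta)$. By \eqref{compare}, $\|\bar Y(T)\|_2=o(\ve^\theta)$, and \eqref{apriori} gives the first assertion.

If $F$ and $g$ do not depend on $\bmm$, the term $\E\bDe$ is absent from \eqref{G2}. The last assertion of Lemma \ref{lem:key} then removes the term containing $\varpi$.
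\end{proof}

For $\theta=1$ these are the convergences assumed in \cite[Section 4.1.2]{AR}.

\subsection{The performance functional in terms of the Hamiltonian}

The next lemma does not use Assumption (II).

\begin{lemma}\label{lem:adj}
Equation \eqref{p} has a unique solution with $\E\int_0^\infty e^{2\kappa t}|P(t)|_2^2dt<\infty$. For every direction $\eta$,
\begin{equation}\label{dual2}
\mathcal Y(0)=\E\int_0^\infty\partial_uH(t)\eta(t)dt .
\end{equation}
\end{lemma}

\begin{proof}
Let $P^T$ solve \eqref{p} on $[0,T]$ with $p(T)=0$, where $P^T$ and the derivatives of $H$ are set to zero after $T$. It exists by the usual contraction argument for advanced equations \cite{PY}. Indeed, $\Upsilon$ uses only present and future values, so $P\mapsto\Upsilon$ is Lipschitz in $L^2(e^{ct}dt\times\Pb)$ uniformly in $c\geq0$.

Let $\xi$ solve \eqref{lin} with $e^{-\kappa t}\phi\in L^2(\Omega\times[0,\infty);E_2)$, and put $\mathcal L\xi=\nabla_{\bx}g\,\bxi+\nabla_{\bmm}g\,\E\bxi$. Since $\xi$ vanishes at negative times, Fubini's theorem gives, for the truncated equation,
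\[
\E\int_0^T\xi\Upsilon\,dt=\E\int_0^T\big(\nabla_{\bx}H\,\bxi+\nabla_{\bmm}H\,\E\bxi\big)dt .
\]
It\^o's formula for $p^T\xi$ then yields
\[
\E\int_0^T\langle P^T,\phi\rangle dt=\E\int_0^T\lambda\,\mathcal L\xi\,dt .
\]
By \eqref{stab} with $\ell'=2$ and the bound on $\lambda$,
\[
\E\int_T^\infty|\lambda\,\mathcal L\xi|dt\le Ce^{-(\rho-\kappa)T}\Big(\E\int_0^\infty e^{-2\kappa t}|\phi|_2^2dt\Big)^{1/2}.
\]
As $\phi$ is arbitrary, $e^{\kappa t}P^T$ is Cauchy in $L^2(\Omega\times[0,\infty);E_2)$. All the integrals in \eqref{p} converge on bounded intervals. The limit $P$ therefore has a version that solves \eqref{p}, and
\begin{equation}\label{dual}
\E\int_0^\infty\langle P,\phi\rangle dt=\E\int_0^\infty\lambda\,\mathcal L\xi\,dt .
\end{equation}

For any solution $P$ in the stated class, the same computation on $[0,T]$ leaves boundary terms. By Lemma \ref{lem:sup} they are at most
\[
Ce^{\kappa T}\Big(\|p(T)\|_2+\int_T^{T+\delta}(\|P(t)\|_2+\|\lambda(t)\|_2)dt\Big),
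\]
which tends to $0$ along a sequence $T\to\infty$. So every such solution satisfies \eqref{dual}, and this determines it.

Finally, It\^o's formula for $\lambda\mathcal Y$ gives $\mathcal Y(0)=\E\int_0^\infty\lambda(\mathcal L\mathcal X+\partial_ug\,\eta)dt$, because $\|\lambda(T)\|_2\|\mathcal Y(T)\|_2\to0$. Taking $\phi=\partial_uF\,\eta$ in \eqref{dual} proves \eqref{dual2}.
\end{proof}

\begin{theorem}[Necessary maximum principle]\label{thm:main}
Suppose that Assumptions (I) and (II) hold and that $\pi\in\mathcal A_{\mathbb G}$ satisfies (III). Let $\theta=\min(1,\ell\rho/\Lambda)$. Then, for every direction $\eta$,
\begin{equation}\label{expansion}
J(\pi+\ve\eta)=J(\pi)+\ve\,\E\int_0^\infty\partial_uH(t)\eta(t)dt+o(|\ve|^\theta).
\end{equation}
If $\pi$ is optimal and $\rho\geq\Lambda/\ell$, then \eqref{MP} holds. If $F$ and $g$ do not depend on $\bmm$, then for every value of $\Lambda$ the error in \eqref{expansion} is $o(\ve)$ and optimality implies \eqref{MP}.
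\end{theorem}

\begin{proof}
The expansions follow from Lemmas \ref{lem:back} and \ref{lem:adj}. Suppose that $\pi$ is optimal and that the error is $o(\ve)$. Then $\E\int_0^\infty\partial_uH\eta\,dt=0$ for all directions.

Take $\eta=\vartheta1_{[s,s')}$, where $s\ge0$ is rational and $\vartheta$ runs through a countable dense set of bounded elements of $L^2(\mathfrak G_s)$. Differentiating in $s'$, we see that for a.e.\ $t$ the variable $\partial_uH(t)$ is orthogonal to $\bigcup_{s<t}L^2(\mathfrak G_s)$. Since $L^2(\mathfrak F_\infty)$ is separable, this union is dense in $L^2(\mathfrak G_t)$ for all but countably many $t$. This proves \eqref{MP}.
\end{proof}

\section{Optimal controls that violate the maximum principle}

Fix a smooth nondecreasing function $\chi$ which is $0$ on $(-\infty,1]$, positive on $(1,\infty)$ and equal to $1$ on $[2,\infty)$. Both examples use the driver $g=-\alpha y+\beta n+G$, where
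\begin{equation}\label{reward}
G(t,\bx,\bmm,u)=1_{[2,3)}(t)\sin x_0-L\,1_{[4,\infty)}(t)\chi(|m_0|)-\frac{u^2}{1+u^2}
\end{equation}
and $L>0$. It satisfies Assumption (I), with $\lambda(t)=e^{-\rho t}$ and $J=\E\int_0^\infty e^{-\rho t}G\,dt$.

In both examples the initial path is zero, $dX=\pi\,dt$ on $[0,1)$, and the control has no later effect on $X$. The zero control gives $X=0$ and $J=0$. We measure the size of a control by
\[
\ve_\pi=\E[|X(1)|\wedge1].
\]
We shall find $\theta'\in(0,1]$ and constants $c,C>0$ such that every control satisfies
\begin{equation}\label{two}
\sup_{2\le t\le3}\E[|X(t)|\wedge1]\le C\ve_\pi,\qquad\int_4^\infty e^{-\rho t}\chi(|\E X(t)|)dt\geq c\,\ve_\pi^{\theta'}.
\end{equation}
Since $\ve_\pi\le\ve_\pi^{\theta'}$, it follows for $L\geq(C+1)/c$ that
\begin{equation}\label{opt}
J(\pi)\le-\ve_\pi^{\theta'}-\E\int_0^\infty e^{-\rho t}\frac{\pi(t)^2}{1+\pi(t)^2}dt .
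\end{equation}
Then $0$ is the unique optimal control in any admissible set that contains it, and
\begin{equation}\label{cusp}
J(\ve1_{[0,1)})\le J(0)-|\ve|^{\theta'},\qquad|\ve|\le1 .
\end{equation}

\subsection{A diffusion with an exact critical discount}

Let $\nu=0$ and $N=0$. Let $\mathbb G$ be trivial and let all deterministic controls be admissible. Fix $\Lambda>0$, $\sigma_0>0$ and $a>\sigma_0^2/2$. Choose smooth odd functions $b$ and $\sigma$ with
\begin{gather*}
-a\le b'\le\Lambda,\qquad b'=-a\text{ on }[0,2],\qquad b'=\Lambda\text{ on }[3,\infty),\\
0\le\sigma'\le\sigma_0,\qquad\sigma'=\sigma_0\text{ on }[0,1],\qquad\sigma'=0\text{ on }[2,\infty).
\end{gather*}
For $t\geq1$ the state follows
\begin{equation}\label{diff}
dX(t)=b(X(t))dt+\sigma(X(t))dB(t).
\end{equation}
The $L^\ell$ growth rate of the linearization at $0$ is $\kappa_\ell=-a+(\ell-1)\sigma_0^2/2$. As $\kappa_2<0$, there is a unique $\ell_*>2$ with $\ell_*\kappa_{\ell_*}=\Lambda$.

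\begin{theorem}\label{thm:diff}
For this system the following hold.
\begin{description}
\item[(i)] If $\rho>\Lambda/\ell_*$, then for every driver satisfying Assumption (I), optimality of the zero control implies \eqref{MP}.
\item[(ii)] If $0<\rho\le\Lambda/\ell_*$, then for the reward \eqref{reward} with $L$ large, the zero control is the unique optimal control and violates \eqref{MP}. Moreover \eqref{cusp} holds with $\theta'=\ell_*\rho/\Lambda$.
\item[(iii)] Let $\ell\geq2$, $0<\rho<\Lambda/\ell$ and $\theta'\in(\ell\rho/\Lambda,1]$ be given. Then $a$ and $\sigma_0$ can be chosen so that (ii) holds with this $\theta'$, while Assumptions (I)--(III) hold at the zero control with the given $\ell,\rho,\Lambda$ and with $\kappa=0$.
\end{description}
\end{theorem}

\begin{proof}
We have $2b'+(\sigma')^2\le2\Lambda$, so Jensen's inequality gives (II) with $a_0=2\Lambda$. At the zero control and for $t\ge1$, equation \eqref{lin} reads
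\[
d\xi=(-a\xi+\phi_1)dt+(\sigma_0\xi+\phi_2)dB .
\]
For $\ell'\in\{2,\ell\}$ and any $\kappa'>\kappa_\ell$, It\^o's formula and Young's inequality give
\[
\tfrac d{dt}\E|\xi|^{\ell'}\le\ell'\kappa'\,\E|\xi|^{\ell'}+C\,\E|\phi|^{\ell'}_{\ell'}.
\]
The interval $[0,1]$ is covered by \eqref{kunita}. Hence (III) holds for every $\kappa\in[0,\rho)$ with $\kappa>\kappa_\ell$. In particular it holds with $\ell=2$ and $\kappa=0$, so the adjoint processes exist for every $\rho>0$.

(i) Apply Theorem \ref{thm:main} with $\ell=\max(2,\Lambda/\rho)<\ell_*$ and $\kappa=\kappa_{\ell_*}=\Lambda/\ell_*$.

(ii) Here $X(1)$ is deterministic, and the first bound in \eqref{two} follows from the Lipschitz property. For the second, let $m(t,x)$ be the mean of the solution of \eqref{diff} a time $t$ after it starts from $x$. This function is odd and nondecreasing in $x$, and solutions starting from $x\geq0$ stay nonnegative. Choose $C_0>0$ with $b(x)\geq\Lambda(x-C_0)$ on $[0,\infty)$. Then $m(t,C_0+1)\geq e^{\Lambda t}$.

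Start the diffusion at $\ve\in(0,1]$. Let $\tau_1$ and $\tau_2$ be its hitting times of $1$ and $C_0+1$. Stopped at $\tau_1$, the process $e^{-\Lambda t}X^{\ell_*}$ is a bounded martingale, so $\E e^{-\Lambda\tau_1}=\ve^{\ell_*}$. Since $\sigma>0$ on $(0,\infty)$, the level $C_0+1$ is reached from $1$ with positive probability. By the strong Markov property, $\E e^{-\Lambda\tau_2}=c_1\ve^{\ell_*}$ for a constant $c_1\in(0,1]$, and
\begin{equation}\label{growth}
m(t,\ve)\geq\E\big[e^{\Lambda(t-\tau_2)}1_{\tau_2\le t}\big]\geq c_1\ve^{\ell_*}e^{\Lambda t}-1 .
\end{equation}
Thus, if $\ve_\pi>0$, then $|\E X(t)|\geq2$ for all $t\geq4+\Lambda^{-1}\log(3/(c_1\ve_\pi^{\ell_*}))$. This gives the second bound in \eqref{two} with $\theta'=\ell_*\rho/\Lambda$, and hence \eqref{opt} and \eqref{cusp}.

On the other hand, \eqref{dual2} with $\eta=1_{[0,1)}$ gives
\[
\E\int_0^1\partial_uH(t)dt=\int_2^3e^{-\rho t}\E\mathcal X(t)dt=\int_2^3e^{-\rho t-a(t-1)}dt>0,
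\]
so \eqref{MP} fails.

(iii) Put $\ell_*=\theta'\Lambda/\rho>\ell$ and $a=(\ell_*-1)\sigma_0^2/2-\Lambda/\ell_*$. Then $\ell_*\kappa_{\ell_*}=\Lambda$, and
\[
\kappa_2\le\kappa_\ell=\Lambda/\ell_*-(\ell_*-\ell)\sigma_0^2/2 .
\]
This is negative for large $\sigma_0$, which gives both $a>\sigma_0^2/2$ and (III) with $\kappa=0$.
\end{proof}

\begin{remark}
In (iii) we can make $\kappa_\ell$ as negative as we like, so a fast decay rate of the linearization does not lower the threshold. Also, some restriction on the growth of the driver is unavoidable when $\rho\le\Lambda$: by \eqref{growth}, the reward $G=x_0$ would then give infinite utility.
\end{remark}

\begin{remark}
No finite population shares the optimum in (ii). Take $n$ independent copies of the state, and replace $m_0$ in \eqref{reward} by their empirical mean. Under the control $\ve1_{[0,1)}$ with $\ve>0$ small, the penalty is paid only if some copy reaches $1$. As $X^{1+2a/\sigma_0^2}$ is a martingale until then, this has probability at most $n\ve^{1+2a/\sigma_0^2}=o(\ve)$. The sine term gains $c\ve+o(\ve)$ with $c>0$, and the control costs $O(\ve^2)$. So the zero control is not even locally optimal, whatever $n$ is.
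\end{remark}

\subsection{A delayed system in which every perturbation dies out}

The perturbed states above grow forever, whereas \cite{AR} admits only controls whose state lies in $L^2(\Omega\times[0,\infty))$. In the next example the escaped particles follow an unstable orbit. Once they have raised the mean, the mean pushes them off that orbit and they fall back.

\begin{theorem}\label{thm:jump}
Let $\ell\geq2$, $0<\rho<\Lambda/\ell$ and $\theta'\in(\ell\rho/\Lambda,1]$. There is a system with deterministic coefficients, one discrete delay and the reward \eqref{reward} such that, for every sub-filtration $\mathbb G$:
\begin{description}
\item[(i)] Assumptions (I)--(III) hold at the zero control, with $\kappa=0$.
\item[(ii)] The zero control is the unique maximizer of $J$ among all controls, and \eqref{cusp} holds.
\item[(iii)] For every control there is a constant $C_\pi$ with $|X(t)|\le C_\pi e^{-t}$ a.s.\ for $t\geq4$.
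\item[(iv)] At the zero control, $(p,q,r)$ and all derivative processes $\mathcal X$ vanish on $[4,\infty)$, but $\partial_uH$ is a positive constant on $[0,1)$.
\end{description}
\end{theorem}

\begin{proof}
Choose $\Lambda'\in(\ell\rho/\theta',\Lambda)$ and put $\ell_*=\theta'\Lambda'/\rho>\ell$. Let $N=1$, let $\mu_1$ be the Dirac measure at $-1$, and take
\[
\nu(d\zeta)=\ell_*\zeta^{-\ell_*-1}1_{\zeta\geq1}d\zeta .
\]
Let $\psi$ be smooth, with $0\le\psi'\le1$, $\psi=0$ on $(-\infty,-1]$ and $\psi(x)=x$ on $[1,\infty)$. Put
\[
A=\frac{1+\Lambda}{\Lambda-\Lambda'},\qquad\underline x(t)=\max\Big(\Lambda+3,\frac1{A-1}\Big)e^{\Lambda'(t-4)},\qquad\overline x(t)=A\underline x(t).
\]
The coefficients are $\sigma=0$, $\gamma=\zeta x_01_{[1,2)}(t)$ and
\[
b=\begin{cases}
u,&0\le t<1,\\
0,&1\le t<3,\\
\overline x(4)\chi(|x_1|)-x_1,&3\le t<4,\\
-x_0+(1+\Lambda)\psi(x_0-\underline x(t))-\chi(m_0-2),&t\geq4 .
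\end{cases}
\]
Let $\zeta_i$ be the marks of the jumps in $[1,2)$. The variable $\mathcal E=e^{-\ell_*/(\ell_*-1)}\prod_i(1+\zeta_i)$ is positive, has mean $1$ and is independent of $\mathfrak F_1$. Solving the equation interval by interval gives
\begin{equation}\label{stages}
X(t)=X(1)\mathcal E\quad(2\le t\le3),\qquad X(4)=\overline x(4)\chi(|X(1)|\mathcal E).
\end{equation}
For $t\geq4$ we have $\overline x\geq\underline x+1$ and $-\overline x+(1+\Lambda)(\overline x-\underline x)=\Lambda'\overline x$. Hence both $0$ and $\overline x$ solve the state equation as long as $m(t):=\E X(t)\le3$.

(i) Assumption (I) holds because $\int\zeta^\ell\nu(d\zeta)<\infty$. Assumption (II) holds with $t_0=4$, $a_0=2\Lambda$ and $a_1=0$. For (III), the interval $[0,4]$ and the value $\xi(4)$ are covered by \eqref{kunita} and Gronwall's inequality. For $t\geq4$,
\[
\xi(t)=e^{-(t-4)}\xi(4)+\int_4^te^{-(t-s)}\phi(s)\cdot dM .
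\]
By \eqref{kunita}, the $L^{\ell'}$ norm of the integral is at most
\[
C\sum_{4\le j\le t}e^{-(t-j)}\Big(\E\int_j^{(j+1)\wedge t}|\phi|_{\ell'}^{\ell'}ds\Big)^{1/\ell'}.
\]
Young's convolution inequality now gives \eqref{stab} with $\kappa=0$.

(ii) The first bound in \eqref{two} follows from \eqref{stages} and Jensen's inequality conditional on $\mathfrak F_1$. For the second, assume $\ve_\pi>0$. Considering the event of exactly one jump, we get $\Pb(\mathcal E\geq y)\geq cy^{-\ell_*}$ for $y\geq1$. Therefore
\[
w_\pi:=\Pb\big(X(4)=\overline x(4)\big)\geq c\,\E[(|X(1)|\wedge1)^{\ell_*}]\geq c\,\ve_\pi^{\ell_*}.
\]
Let $t_1=\inf\{t\geq4:m(t)>3\}$. On $[4,t_1)$ we have $X\geq0$, and $X=\overline x$ with probability $w_\pi$. So $w_\pi\overline x(t)\le3$ there. As $\overline x(4)\geq3$, this forces
\[
t_1\le4+\frac1{\Lambda'}\log\frac1{w_\pi}.
\]
Now $m(t_1)\geq3$ and $m'\geq-m-1$, so $m\geq2$ on $[t_1,t_1+\log(4/3)]$. The integral in \eqref{two} is thus at least $cw_\pi^{\rho/\Lambda'}\geq c'\ve_\pi^{\theta'}$. With $L$ large we obtain \eqref{opt} and \eqref{cusp}. None of the constants depends on $\mathbb G$.

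(iii) If $\ve_\pi=0$, then $X=0$ on $[1,\infty)$. Otherwise, regard $m$ as given, and let $\hat x$ solve the ordinary differential equation for $X$ on $[4,\infty)$ with $\hat x(4)=\overline x(4)$. By comparison, $-1\le X\le\hat x$. The gap $y=\overline x-\hat x$ satisfies
\[
y'=c(t)y+\chi(m-2),\qquad y(4)=0,
\]
where $-1\le c(t)\le\Lambda$, and $c(t)=\Lambda$ whenever $\hat x\geq\underline x+1$. Since $t_1<\infty$, we have $m>3$ on some open interval, so $y>0$ from some time on. If $\hat x$ stayed above $\underline x+1$, then $y$ would grow at least like $e^{\Lambda t}$ while remaining below $\overline x$. This is impossible because $\Lambda'<\Lambda$.

Hence $\hat x\le\underline x+1$ at some time. The drift is negative on the increasing curve $\underline x+1$, so this inequality persists. From then on $\hat x'\le-\hat x+1+\Lambda$, so $\hat x$ is bounded above. Thus $X\le\underline x-1$ after a deterministic time, and the term in $\psi$ vanishes. Then $m'=-m-\chi(m-2)$, so $m\le3$ after a later deterministic time. Afterwards $X'=-X$. As $X$ is bounded on $[4,\infty)$, this proves (iii).

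(iv) At the zero control, $\mathcal X$ is constant on $[2,3]$ and $\mathcal X'(t)=-\mathcal X(t-1)$ on $[3,4)$. Hence $\mathcal X(4)=0$, and $\mathcal X$ stays at $0$. Put
\[
p(t)=\int_t^\infty e^{-\rho s}1_{[2,3)}(s)ds,\qquad q=r=0 .
\]
The derivatives of $b$ in $(\bx,\bmm)$ vanish for $t<3$, and $p$ vanishes for $t\geq3$. Therefore $\Upsilon(t)=e^{-\rho t}1_{[2,3)}(t)$, and $(p,q,r)$ is the solution of Lemma \ref{lem:adj}. On $[0,1)$ we have $\partial_uH=p=(e^{-2\rho}-e^{-3\rho})/\rho>0$.
\end{proof}

Finally we return to the formulation of \cite{AR}, where the performance functional is $\E[\int_0^\infty f\,dt+h(Y(0))]$. The numbering refers to the version of 16 December 2014.

\begin{corollary}\label{cor:AR}
The hypotheses of \cite[Section 4]{AR}, including the existence and decay of the adjoint processes, the differentiability of the backward state and both transversality conditions, do not imply that an optimal control satisfies \eqref{MP}. This is so even under full information and for a bounded, exponentially discounted running reward.
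\end{corollary}

\begin{proof}
Take the forward equation of Theorem \ref{thm:jump}, with $g=0$, $h=0$ and $f=e^{-\rho t}G$. Let $\mathcal A_{\mathbb G}$ be the vector space of all directions. The functional $J$ and the derivatives of $H$ in $(\bx,\bmm,u)$ are the same as in that theorem.

The only decaying solution of the backward equation is $Y=Z=K=0$. Its derivative processes and $\lambda$ also vanish, so all hypotheses on these hold trivially. By (iii), every state lies in $L^2(\Omega\times[0,\infty))$. The gradients of $b$, $\sigma$ and $f$ are bounded and Lipschitz, and $\gamma$ is linear with $|\nabla\gamma|\le\zeta\in L^2(\nu)$. Hence Assumptions (III)--(V) of \cite{AR} hold. The decay and transversality conditions at the zero control follow from (iv). Yet this control is optimal by (ii) and violates \eqref{MP} by (iv).
\end{proof}

The step that fails is the exchange of the derivative with the limit of long horizons in \cite[Lemma 4.4]{AR}. For recursive utilities satisfying our Assumptions (I)--(III), Theorem \ref{thm:main} restores the conclusion when $\rho\geq\Lambda/\ell$, and Theorems \ref{thm:diff} and \ref{thm:jump} show that no weaker condition on $(\ell,\rho,\Lambda)$ does.

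\end{document}
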